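# On the number of Pareto line searches and cone cuts in decomposition for MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract** Block-separable mixed-integer nonlinear programs can be solved in the resource space by generating columns with Lagrangian sub-problems and cone cuts with Pareto line searches. This paper determines how many sub-problems such a method needs. Consider $N\ge3$ blocks with resources scaled to $[0,1]$, a fixed number $m\ge2$ of global inequality constraints, and an absolute tolerance $\varepsilon\le1/72$ on the objective and these constraints. The worst-case number of sub-problems is then $\Theta((N/\varepsilon)^m)$. The lower bound holds for every randomized algorithm that accesses the blocks only through the two sub-problems, even if the Lagrangian ones are free. It is attained by a modification of an algorithm of Muts, Nowak and Hendrix. With line searches alone, the number is $\Theta(N(N/\varepsilon)^m)$, so column generation saves a factor of order $N$. The upper bound rests on a Shapley–Folkman rounding that leaves no residual.

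**Keywords** Decomposition method · Oracle complexity · Column generation · Disjunctive cuts · Sumsets · Mixed-integer nonlinear programming

## 1 Introduction

A block-separable mixed-integer nonlinear program (MINLP) consists of $N$ small models that compete for $m$ shared resources. Decomposition methods repeatedly solve sub-problems of single blocks. These account for most of the running time in the experiments of Muts et al. (2021), who name reducing their number as a goal. We determine how far this number can be reduced for the two sub-problems on which their exact algorithm is built.

### 1.1 Decomposition methods and their complexity

#### 1.1.1 Multiobjective-based decomposition

Bodur et al. (2022) solve loosely coupled integer programs by refining outer approximations of the Pareto fronts of the blocks. Muts et al. (2021) carry this idea over to MINLP in their decomposition-based inner- and outer-refinement (DIOR) algorithms. The exact version, DIOR1, starts with an LP phase of column generation. It continues with a MIP phase, in which each Pareto line search removes a cone from the outer approximation of one block. Such cones also underlie the polyblock method (Tuy 2000).

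DIOR1 is proved to converge, but no rate is given and the benefit of the LP phase is not quantified. Its bound is reported to improve slowly when there is more than one global constraint.

#### 1.1.2 Duality gaps and sums of sets

By the Shapley–Folkman lemma, Lagrangian relaxation has an error that is bounded independently of $N$ (Starr 1969; Aubin and Ekeland 1976; Udell and Boyd 2016). Dubois-Taine and d'Aspremont (2024) reach this accuracy algorithmically. Our tolerances lie below it.

Dey and Xu (2026) show that the error vanishes as $N\to\infty$ under a smoothness condition. We need a counterpart that assumes only a bound on volumes. For this we draw on the fact that sums of many dense sets of integers contain long progressions (Sárközy 1989; Szemerédi and Vu 2006; Lev 2008).

#### 1.1.3 Oracle bounds

Lipschitz optimization in dimension $m$ needs order $\varepsilon^{-m}$ evaluations (Nemirovsky and Yudin 1983). Nisan and Segal (2006) give communication lower bounds for allocation problems.

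The closest result to ours is due to Zhang and Sun (2022). For nonconvex dual dynamic programming with $T$ stages and $d$-dimensional states, they prove upper and lower bounds of order $(T/\varepsilon)^d$ on the number of iterations, each of which visits all stages. Their upper bound is a packing argument for inner and outer approximations. In our setting, packing gives order $N(N/\varepsilon)^m$ sub-problems. We know of no better published bound.

### 1.2 Determining the limits of column and cone cut generation

For $m\ge2$, $N\ge3$ and $\varepsilon\le1/72$, we prove the following bounds on the number of sub-problems in the model of Sect. 2.

| Available sub-problems | Necessary | Sufficient |
|---|---|---|
| Line search and Lagrangian | $\frac1{384}\left(\frac N{100\varepsilon}\right)^m$ | $O(m^3)\left(\frac{64N}\varepsilon\right)^m$ |
| Line search only | $\frac N{192}\left(\frac N{100\varepsilon}\right)^m$ | $N\left(\frac{4N}\varepsilon\right)^m$ |

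The first row is the main result. It is obtained in three steps:

1. Construct an instance in which many blocks have a part of the Pareto front, of volume about $1/N$, that must be resolved to accuracy about $\varepsilon/N$.
2. Show that a fractional solution spread over enough volume can be rounded without changing its total resources.
3. Deduce that a suitable DIOR algorithm cannot explore much more volume than in step 1 before its columns contain a solution.

Section 2 fixes the model. The three steps are carried out in Sects. 3, 4 and 5. Section 6 discusses what remains open.

## 2 Problem formulation and sub-problems

### 2.1 Resource-constrained problem

Let $K=\{1,\dots,N\}$ and $[m]=\{1,\dots,m\}$. Block $k$ is described by a nonempty compact set $W_k\subset[0,1]^{m+1}$ of *resource vectors*, whose coordinate $0$ is the objective. This normalization is obtained by shifting the blocks and scaling each resource by its largest range over a block. For $b\in[0,N]^m$, we consider a feasible problem

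$$v^*:=\min\sum_{k\in K}w_{k0}\quad s.t.\ \sum_{k\in K}w_{ki}\le b_i,\ i\in[m],\quad w_k\in W_k,\ k\in K.\tag{1}$$

Vector inequalities, including strict ones, are componentwise. We write $\mathbf 1$ for the all-ones vector and $\Delta$ for the standard simplex in $\mathbb R^{m+1}$. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* consists of points $w_k\in W_k$ with

$$\sum_{k\in K}w_k\le(v^*,b)+\varepsilon\mathbf 1.$$

### 2.2 Sub-problems and cone cuts

The *Lagrangian sub-problem* for $\mu\in\mathbb R^{m+1}$ is

$$\min\ \mu^Tw\quad s.t.\ w\in W_k.\tag{2}$$

The *Pareto line search* from $a\in\mathbb R^{m+1}$ in a direction $d\ge0$, $d\ne0$, is the scalarization of Pascoletti and Serafini (1984),

$$\min\ \lambda\quad s.t.\ w\le a+\lambda d,\quad w\in W_k,\ \lambda\in\mathbb R.\tag{3}$$

In DIOR1, $a$ is the *ideal point* $\underline w_k$, given by $\underline w_{ki}=\min\{w_i:w\in W_k\}$. The choice $d=(1,0,\dots,0)$ minimizes the objective under given resource bounds.

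An algorithm knows $N,m,b,\varepsilon$ and learns about the sets $W_k$ only through (2) and (3). Each call returns an optimal solution, whose resource vector is called a *column*, or reports infeasibility. The algorithm must work whichever optimal solution is returned. All other computations, including master problems, are not counted.

A *cone cut* removes a set $C(v):=\{w:w<v\}$ that does not meet $W_k$. If $\lambda$ is optimal in (3), then $v=a+\lambda d$ defines such a cut. Given closed outer approximations $D_k\supset W_k$, the *master problem* is

$$\min\sum_{k\in K}w_{k0}\quad s.t.\ \sum_{k\in K}w_{ki}\le b_i,\ i\in[m],\quad w_k\in D_k\cap[0,1]^{m+1},\ k\in K.\tag{4}$$

Treating every block separately gives the following benchmark.

**Proposition 1** *An $\varepsilon$-solution can be computed with at most $N(4N/\varepsilon)^m$ line searches and no Lagrangian sub-problems.*

**Proof** Let $\delta=\varepsilon/N$. In each block, solve (3) with $d=\mathbf 1$ and $a=(0,z)$ for all $z\in(\delta\mathbb Z\cap[-1,1+\delta))^m$. There are at most $(4/\delta)^m$ such points.

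For each $w\in W_k$, one of them satisfies $w\le(0,z)+w_0\mathbf 1\le w+\delta\mathbf 1$. Its line search has $\lambda\le w_0$, so the column is at most $w+\delta\mathbf 1$. Apply this to an optimal solution of (1). It follows that the cheapest choice of columns violating the global constraints by at most $\varepsilon$ is an $\varepsilon$-solution. □

## 3 Lower bounds

In this section $m\ge1$, $N\ge3$ and $0<\varepsilon\le1/72$. We put $n:=\lfloor N/2\rfloor\ge N/3$.

### 3.1 An instance with identical blocks

Define $\alpha\in\mathbb R^m$ by $\alpha_i=1/(m-1)$ for $i<m$ and $\alpha_m=1$, so that $\alpha^T\mathbf 1\le2$. For $u\in[0,1]^m$ and $s\in[0,1]$, let

$$w(u,s):=\Big(1-\frac{\alpha^Tu+s}4,\ u\Big)\in[0,1]^{m+1}.$$

**Example 1** Let $b=(N/2,\dots,N/2,3/2)$, and let every block be

$$B:=\{w(u,s):u\in[0,1]^m,\ s\in\{0,1\},\ s\le u_m\}.$$

Thus a block can earn a bonus by taking a full unit of resource $m$. Its convex hull is given by $0\le s\le u_m$.

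We will use the following *completion*. Suppose that $n$ blocks are assigned arbitrary points $w(u_k,s_k)$ with $\sum u_{km}\le1/2$. At least $\max\{2,N/2\}$ blocks remain. They can be assigned points of $B$ so that all global constraints hold with equality and one of them has $s=1$. The resulting objective value is

$$v_B-\frac14\sum_k s_k,\qquad v_B:=N-\frac{\alpha^Tb+1}4,\tag{5}$$

where the sum is over the $n$ given blocks.

Since at most one block can have $s=1$, the optimal value of the example is $v_B$. The convex relaxation satisfies $\sum_{k\in K}s_k\le3/2$, so by (5) its value is $v_B-1/8$.

The next lemma shows that one cone covers little of the area just below $B_0:=\{w(u,0):u\in[0,1]^m\}\subset B$.

**Lemma 1** *Let $v^1\le v^2\le\cdots$ be such that $C:=\bigcup_j\{w:w\le v^j\}$ does not meet $B_0$. For $0<\delta\le1$, the set $\{u\in[0,1]^m:w(u,\delta)\in C\}$ has volume at most $(\mathrm e\delta)^m$. Each of its sections $u_m=\mathrm{const}$ has $(m-1)$-dimensional volume at most $(\mathrm e\delta)^{m-1}$.*

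**Proof** The union is increasing, so it suffices to consider one point $v=v^j$. Suppose $w(u,\delta)\le v$, and put $u'_i=\min\{v_i,1\}$ for $i\in[m]$. Then $u\le u'\le\mathbf 1$. Since $w(u',0)\le v$ fails,

$$1-\frac{\alpha^Tu+\delta}4\le v_0<1-\frac{\alpha^Tu'}4.$$

Hence $u$ lies in the simplex $\{u\le u':\alpha^T(u'-u)\le\delta\}$, which depends only on $v$. Its volume is $\delta^m(m-1)^{m-1}/m!$. Its sections have volume at most $\delta^{m-1}(m-1)^{m-1}/(m-1)!$. Both claims follow from $j^j/j!\le\mathrm e^j$. □

The lemma applies to a cone cut $C(v)$ by taking $v^j=v-\mathbf 1/j$. For the rest of the section, let

$$\delta:=\frac{36\varepsilon}N,\qquad U:=[0,1]^{m-1}\times\Big[\frac1{2N},\frac1N\Big],\qquad\kappa:=2N\Big(\frac{100\varepsilon}N\Big)^m.$$

Then $n\delta\ge12\varepsilon$. Since $\delta\le1/(2N)$, we have $w(u,\delta)\in\operatorname{conv}B$ for all $u\in U$. Since $36\mathrm e<100$, a set $C$ as in Lemma 1 contains $w(u,\delta)$ for at most a fraction $\kappa$ of $U$.

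### 3.2 Number of cone cuts

The first bound holds even if the instance is known in advance.

**Proposition 2** *In Example 1, let each $D_k$ be obtained by cone cuts from a closed convex set containing $B$. Let $L$ be the total number of cone cuts, and let $\tau$ be the value of* (4).

(i) *If $L<\frac14\left(\frac N{100\varepsilon}\right)^m$, then $\tau\le v^*-3\varepsilon$.*

(ii) *If $L<\frac N2\left(\frac{N-1}{\mathrm e}\right)^{m-1}$, then $\tau$ does not exceed the value of the convex relaxation.*

**Proof** In case (i), $L<N/(2\kappa)$. Hence at least $n$ blocks have fewer than $1/\kappa$ cuts. In each of these blocks, $D_k$ contains a point $w(u_k,\delta)$ with $u_k\in U$. Completion gives $\tau\le v_B-n\delta/4\le v_B-3\varepsilon$.

In case (ii), let $\delta'=1/(2n)\le1/(N-1)$. At least $n$ blocks have fewer than $(\mathrm e\delta')^{1-m}$ cuts. By the bound on sections, each of them retains a point $w(u_k,\delta')$ with $u_{km}=\delta'$. Completion gives $\tau\le v_B-1/8$. □

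DIOR1 adds at most one cone per block and iteration. For $N=101$ and $m=4$, it therefore cannot improve on the convex relaxation during its first 24,000 iterations. This gives one mechanism for the slow progress reported in Sect. 6.1 of Muts et al. (2021).

### 3.3 Number of line searches

An algorithm need not produce a certificate consisting of cone cuts. To cover all algorithms, we use the classical technique of hiding small improvements at random locations.

**Theorem 1** *Let $m\ge1$, $N\ge3$ and $0<\varepsilon\le1/72$. Suppose that a randomized algorithm using* (2) *and* (3) *returns an $\varepsilon$-solution of every instance with probability at least $1/2$. Then its worst-case number of line searches exceeds*

$$\frac1{384}\Big(\frac N{100\varepsilon}\Big)^m,$$

*regardless of the number of Lagrangian sub-problems. If it uses only line searches, their worst-case number exceeds $\frac N{192}\left(\frac N{100\varepsilon}\right)^m$. Both bounds hold already for blocks that are unions of at most three polytopes.*

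**Proof** Modify Example 1 by setting $W_k=B\cup\{p_k\}$ for $k\le n$. Here $p_k=w(u_k,\delta)$, and the $u_k$ are independent and uniform on $U$. Completion gives $v^*\le v_B-n\delta/4$. An $\varepsilon$-solution $(w(\tilde u_k,\tilde s_k))_{k\in K}$ therefore satisfies

$$\sum_k\tilde s_k\ge1+n\delta-4\varepsilon+\alpha^T\Big(b-\sum_k\tilde u_k\Big)\ge1+n\delta-6\varepsilon\ge1+\frac{n\delta}2.$$

As $3/2+\varepsilon<2$, at most one block has $\tilde s_k=1$. So the solution contains at least $n/2$ of the points $p_k$.

Fix a rule for solving sub-problems over $B$. The sub-solver of block $k\le n$ gives the same answer unless $p_k$ is strictly better or is the only feasible point. In that case it *reveals* $p_k$.

A Lagrangian sub-problem never reveals $p_k$, since $p_k\in\operatorname{conv}B$. A line search with value $\lambda_B\in\mathbb R\cup\{\infty\}$ over $B$ reveals it exactly when

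$$p_k\in\bigcup_{\lambda<\lambda_B}\{w:w\le a+\lambda d\}.$$

For fixed $a$ and $d$, this has probability at most $\kappa$ by Lemma 1.

Now fix $k\le n$, the random choices of the algorithm, and all $u_j$ with $j\ne k$. Until $p_k$ is revealed, the run agrees with the run for $W_k=B$, which does not depend on $u_k$. Hence the algorithm outputs an unrevealed $p_k$ with probability zero. Moreover, with $t:=1/(16\kappa)$, one of the first $\lfloor t\rfloor$ line searches in block $k$ reveals $p_k$ with probability at most $1/16$.

By Markov's inequality, at least $n/4$ points are revealed this early with probability at most $1/4$. Outside this event, success almost surely requires more than $t$ line searches in each of more than $n/4$ blocks. An algorithm limited to $nt/4=n/(64\kappa)$ line searches thus succeeds with probability at most $1/4$ on the random instance, and hence on some fixed instance. The first bound follows from $n\ge N/3$.

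For the second bound, replace $B$ by $B_0$, $U$ by $[0,1]^m$, $b$ by $(N/2)\mathbf 1$, and $\kappa$ by $(100\varepsilon/N)^m$. The last $N-n$ blocks can again make all constraints tight, so $v^*\le N-(\alpha^Tb+n\delta)/4$. An $\varepsilon$-solution has $\sum_k\tilde s_k\ge n\delta-6\varepsilon\ge n\delta/2$. The rest of the argument is unchanged, because membership in the convex hull was used only for (2). □

## 4 Rounding without residual

Shapley–Folkman rounding changes the total resources by a bounded vector. We show that a few blocks can absorb this vector at small cost, provided that the fractional solution is spread over enough volume. Throughout, $Q:=[-1/2,1/2]^m$.

### 4.1 Sums of sets of large total volume

We use the Raikov–Kneser inequality (Kneser 1956): nonempty compact subsets $X,Y$ of the circle $\mathbb R/l\mathbb Z$ satisfy

$$\operatorname{vol}(X+Y)\ge\min\{l,\ \operatorname{vol}X+\operatorname{vol}Y\}.\tag{6}$$

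The one-dimensional part of the next proof adapts the strategy of Lev (2008) to real sets of unequal measure. The reduction modulo a diameter is as in Ruzsa (1991).

**Lemma 2** *If finitely many nonempty compact sets $A_k\subset Q$ have total volume at least $42m^2$, then $\sum_kA_k$ contains a translate of $[-m,m]^m$.*

**Proof** First let $F_1,\dots,F_r\subset\mathbb R$ be compact sets of positive measure and diameter at most $1$, with total measure at least $20$. We claim that their sum misses less than $1/2$ of some interval of length $2$.

Translate the sets so that $\min F_k=0$ and $\max F_k=l_k$. Order them by nonincreasing $\operatorname{vol}(F_k)/l_k$, and put $S_k=F_1+\dots+F_k$. Let $j$ be the first index with $\sum_{k\le j}\operatorname{vol}F_k\ge2$. This sum is at most $3$. Writing $\Lambda=\sum_{k\le r}l_k\ge20$ and $\Lambda_0=\sum_{k\le j}l_k$, the ordering gives $\Lambda_0/\Lambda\le3/20$.

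For $0<l\le1$, the interval $[0,1]$ is covered by at most $2/l$ intervals of length $l$. So the image of $F_k$ in $\mathbb R/l\mathbb Z$ has measure at least $l\operatorname{vol}(F_k)/2$. By (6), the image of $S_j$ has full measure. Being compact, it is the whole circle.

For $k>j$, the set $S_{k-1}\supset S_j$ therefore meets every residue class modulo $l_k$. Adding $l_k$ to its largest element in a class gives a point of $S_k\setminus S_{k-1}$. Hence $S_k\setminus S_{k-1}$ meets every class and has measure at least $l_k$.

It follows that $S_r$ misses at most $\Lambda_0$ of $[0,\Lambda]$. This interval contains at least $\Lambda/3$ nonoverlapping intervals of length $2$. In one of them, $S_r$ misses at most $3\Lambda_0/\Lambda\le9/20$. This proves the claim.

If $S,S'\subset[0,2]$ each miss less than $1/2$, then $S+S'\supset[1,3]$. Indeed, for $y\in[1,3]$ the interval $[0,2]\cap(y-[0,2])$ has length at least $1$, so it contains a point of $S\cap(y-S')$. Two families as in the claim thus have a joint sum containing an interval of length $2$.

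Now form $2m^2$ disjoint groups from the sets $A_k$ of positive volume, each with total volume between $20$ and $21$. Assign $2m$ groups to each coordinate direction. By Fubini's theorem, each $A_k$ meets some line in its assigned direction in length at least $\operatorname{vol}A_k$. The sum of these sections over $2m$ groups contains a segment of length $2m$. The $m$ segments add up to the required cube, and the unused sets only translate it. □

### 4.2 Exact rounding of a fractional solution

Lemma 2 controls neither the position of the cube nor the cost of reaching it. The following result handles both. Let

$$\Gamma:=16(m+1)(84m^2+1).$$

**Proposition 3** *For $k\in K$, let $\varphi_k:Q\to[0,\infty)$ be continuous, and let $\nu_k$ be a Borel probability measure on $Q$ with mean $\bar x_k$. Suppose that $\nu_k$ is at least $\rho>0$ times Lebesgue measure on a compact, possibly empty, set $A_k\subset Q$, and that*

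$$\rho\sum_{k\in K}(\operatorname{vol}A_k)^2\ge\Gamma.\tag{7}$$

*If $\Phi>0$ and $\sum_k\int\varphi_k\,d\nu_k\le\Phi$, then there are $x_k\in Q$ with*

$$\sum_kx_k=\sum_k\bar x_k,\qquad\sum_k\varphi_k(x_k)\le3\Phi.$$

**Proof** *Step 1: a norm.* For $K'\subset K$, let

$$Z(K'):=\Big\{\sum_{k\in K'}\int f_k(x)(x-\bar x_k)\,d\nu_k:\ f_k\text{ measurable},\ |f_k|\le1\Big\}.$$

This set is symmetric and convex, and it is compact by weak-* compactness. Its support function is

$$H_{K'}(y)=\sum_{k\in K'}\int|y^T(x-\bar x_k)|\,d\nu_k.$$

Some $A_k$ has positive volume, so $H_K(y)>0$ for $y\ne0$. Hence $Z(K)$ is the unit ball of a norm $\|\cdot\|$ with dual norm $H_K$.

By Auerbach's lemma (Lindenstrauss and Tzafriri 1977), there is a basis of unit vectors whose coordinate functionals $y_1,\dots,y_m$ have dual norm $1$. Then $\|x\|\le\sum_i|y_i^Tx|$, and so $\sum_k\int\|x-\bar x_k\|\,d\nu_k\le m$. This is a total sensitivity bound in the spirit of Langberg and Schulman (2010). Define

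$$\psi_k(x):=\|x-\bar x_k\|+\varphi_k(x)/\Phi,\qquad c_k:=\int\psi_k\,d\nu_k.$$

We have $\sum_kc_k\le m+1$.

*Step 2: absorbing blocks.* Put $a_k=\operatorname{vol}A_k$ and $\eta=2(m+1)/\Gamma$. Call $k$ *good* if $a_k>0$ and $c_k\le\eta\rho a_k^2$. The other blocks contribute at most $(m+1)/\eta=\Gamma/2$ to (7). Since $\rho a_k\le1$, the good blocks have $\sum a_k\ge\Gamma/2$. Choose a set $G$ of good blocks with

$$84m^2\le\sum_{k\in G}a_k\le84m^2+1=\frac1{8\eta}.$$

For $k\in G$, let $A'_k=\{x\in A_k:\psi_k(x)\le2\eta a_k\}$. From $2\eta a_k\rho\operatorname{vol}(A_k\setminus A'_k)\le c_k$ we get $\operatorname{vol}A'_k\ge a_k/2$. Moreover,

$$\sum_{k\in G}c_k\le\frac18,\qquad\sum_{k\in G}\psi_k(x_k)\le\frac14\quad\text{for all choices }x_k\in A'_k.\tag{8}$$

By Lemma 2, $\sum_{k\in G}A'_k$ contains a cube $z+[-m,m]^m$. By (8), $\|z-\sum_{k\in G}\bar x_k\|\le1/4$.

*Step 3: compensating the position of the cube.* The first inequality in (8) gives $H_G\le H_K/8$. Hence $Z(K\setminus G)\supset\frac78Z(K)$, and there are functions with $|f_k|\le1/2$ such that

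$$\sum_{k\notin G}\int f_k(x)(x-\bar x_k)\,d\nu_k=\sum_{k\in G}\bar x_k-z.$$

For $k\notin G$, define $\nu'_k=(1+f_k-\int f_k\,d\nu_k)\,\nu_k$. These are probability measures with $\nu'_k\le2\nu_k$. Their means add up to $\sum_{k\in K}\bar x_k-z$, and their total cost $\sum_{k\notin G}\int\varphi_k\,d\nu'_k$ is at most $2\Phi$.

*Step 4: rounding.* By Carathéodory's theorem, each $\nu'_k$ can be replaced by a finitely supported measure with the same mean and cost. Minimize the total cost over the weights on these supports, keeping the sum of the means fixed. This LP has $m+|K\setminus G|$ equations. In a basic optimal solution, at most $m$ blocks therefore have more than one positive weight.

For each $k\notin G$, let $x_k$ be the cheapest point with positive weight. Then

$$\sum_{k\notin G}\varphi_k(x_k)\le2\Phi,\qquad\sum_{k\in K}\bar x_k-\sum_{k\notin G}x_k\in z+[-m,m]^m.$$

The latter vector is a sum of points $x_k\in A'_k$, $k\in G$. By (8), they cost at most $\Phi/4$. □

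## 5 A DIOR algorithm with optimal order of complexity

The algorithm maintains finite column sets $R_k\subset W_k$ and closed outer approximations $D_k$ with

$$W_k\subset D_k=D_k+\mathbb R^{m+1}_+\subset\underline w_k+\mathbb R^{m+1}_+.$$

The sets $R_k$ grow and the sets $D_k$ shrink. Hence the values of (4) are nondecreasing and at most $v^*$.

### 5.1 LP phase

The LP phase is the classical center-of-gravity method on the simplex of weights.

**Algorithm 1** Column generation

1. For $k\in K$, compute $\underline w_k$ by $m+1$ calls of (2). Set $R_k\leftarrow\emptyset$ and $D_k\leftarrow\{w:w\ge\underline w_k\}$. Set $M_0\leftarrow\Delta$ and $j\leftarrow1$.
2. Let $\mu^j$ be the centroid of $M_{j-1}$.
3. For $k\in K$, solve (2) for $\mu^j$. Add the solution $r_k$ to $R_k$, and add the cut $(\mu^j)^Tw\ge(\mu^j)^Tr_k$ to $D_k$. Set $y^j\leftarrow\sum_kr_k$.
4. Set $\tau_j\leftarrow\min\{\tau\ge0:(\mu^i)^T(y^i-(\tau,b))\le0,\ i\le j\}$.
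5. If $(\tau_j,b)+\frac\varepsilon2\mathbf 1\in\operatorname{conv}\{y^1,\dots,y^j\}+\mathbb R^{m+1}_+$, **stop**.
6. Set $M_j\leftarrow\{\mu\in\Delta:\mu^T(y^i-(\tau_j,b))>0,\ i\le j\}$. Increase $j$ and go to step 2.

**Lemma 3** *Algorithm 1 solves at most $m+2+3m\ln(4N/\varepsilon)$ sub-problems per block. Every later value $\tau$ of* (4) *satisfies*

$$(\tau,b)+\frac\varepsilon2\mathbf 1\in\sum_k\operatorname{conv}R_k+\mathbb R^{m+1}_+.\tag{9}$$

**Proof** The number $v^*$ satisfies the inequalities in step 4, so $\tau_j$ exists and $\tau_j\le v^*\le N$.

Suppose the test in step 5 fails. By the minimax theorem, some $\mu^*\in\Delta$ has $(\mu^*)^T(y^i-(\tau_j,b))>\varepsilon/2$ for all $i\le j$. All entries of $y^i-(\tau_j,b)$ are at least $-N$. With $\theta=\varepsilon/(4N)$, it follows that $(1-\theta)\mu^*+\theta\Delta\subset M_j$. So $M_j$ has at least the fraction $\theta^m$ of the volume of $\Delta$.

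The $\tau_j$ are nondecreasing. Hence $M_j$ is a convex subset of $M_{j-1}$, and by step 4 it misses the centroid $\mu^j$. A closed half-space containing the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume (Grünbaum 1960). Therefore $\theta^m\le(1-1/\mathrm e)^j$, which gives $j\le3m\ln(4N/\varepsilon)$ and the stated count.

Summing the cuts of step 3 over the blocks shows that every later master value is at least the final $\tau_j$. This proves (9). □

### 5.2 Gaps and levels

For $w\in\mathbb R^{m+1}$, define

$$\overline t_k(w):=\min\{t:w+t\mathbf 1\in R_k+\mathbb R^{m+1}_+\},\qquad\underline t_k(w):=\min\{t:w+t\mathbf 1\in D_k\}.$$

Both functions are $1$-Lipschitz in the maximum norm. The *gap* $\gamma_k:=\overline t_k-\underline t_k$ is nonnegative, is invariant under adding multiples of $\mathbf 1$, and never increases during the algorithm.

An optimal solution $\hat w$ of (4) has $\underline t_k(\hat w_k)=0$, since otherwise moving $\hat w_k$ in direction $-\mathbf 1$ would improve it. Put

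$$g_k:=\gamma_k(\hat w_k)=\overline t_k(\hat w_k)\in[0,1],\qquad E:=\sum_kg_k.$$

If $\tau$ is the master value, there are columns $r_k\in R_k$ with

$$\sum_kr_k\le\sum_k(\hat w_k+g_k\mathbf 1)\le(\tau,b)+E\mathbf 1.\tag{10}$$

We sort the blocks into *levels* $\ell=0,1,\dots$ by setting

$$h_\ell:=\Big(\frac32\Big)^\ell\frac\varepsilon{2N},\qquad J_\ell:=\{k:h_\ell\le g_k<h_{\ell+1}\},\qquad q_\ell:=\frac1{(\ell+1)(\ell+2)}.$$

Suppose $E>\varepsilon$. The blocks with $g_k<h_0$ contribute less than $E/2$, so $\sum_\ell h_\ell|J_\ell|\ge E/3$. Since $\sum_\ell q_\ell=1$, some level satisfies

$$h_\ell|J_\ell|\ge q_\ell E/3.\tag{11}$$

For such a level, $J_\ell\ne\emptyset$ and $h_\ell\le1$.

### 5.3 MIP phase

The MIP phase differs from that of DIOR1 in three respects. It searches only the blocks of one level. It aims each line search at the midpoint between the inner and the outer approximation. Its stopping test may combine columns from different iterations.

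**Algorithm 2** DIOR with level selection

1. Run Algorithm 1.
2. Solve (4), obtaining $\hat w$ and $\tau$.
3. If some $r_k\in R_k$, $k\in K$, satisfy $\sum_kr_k\le(\tau,b)+\varepsilon\mathbf 1$, **return** them.
4. Compute the gaps $g_k$ and select a level $\ell$ satisfying (11).
5. For $k\in J_\ell$, solve (3) with $a=\underline w_k$ and $d=\hat w_k+\frac{g_k}2\mathbf 1-\underline w_k$. Add the column to $R_k$ and set $D_k\leftarrow D_k\setminus C(a+\lambda d)$.
6. Go to step 2.

The output is an $\varepsilon$-solution because $\tau\le v^*$. If the test in step 3 fails, then $E>\varepsilon$ by (10), so step 4 can be carried out.

### 5.4 Proof of the complexity bound

Superscript $p$ denotes the iteration, and $J^p$ is the set of blocks searched in it. We use the linear map

$$\pi(w):=\tfrac14(w_i-w_0)_{i\in[m]}.$$

Its kernel is spanned by $\mathbf 1$. The projected master points $x^p_k:=\pi(\hat w^p_k)$ lie in $[-1/4,1/4]^m$.

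**Lemma 4** *If block $k$ is searched at level $\ell$ in iterations $p<p'$, then $\|x_k^p-x_k^{p'}\|_\infty>h_\ell/32$.*

**Proof** Consider the line search in iteration $p$, and let $v=a+\lambda d$. If $\lambda\le1$, the new column is at most $\hat w^p_k+\frac12g_k^p\mathbf 1$, so $\overline t_k(\hat w_k^p)$ falls to at most $g_k^p/2$. If $\lambda>1$, then $v\ge\hat w^p_k+\frac12g_k^p\mathbf 1$, so the cone cut raises $\underline t_k(\hat w_k^p)$ to at least $g_k^p/2$.

In either case, the gap function at the start of iteration $p'$ satisfies

$$\gamma_k(\hat w_k^p)\le g_k^p/2<3h_\ell/4,\qquad\gamma_k(\hat w_k^{p'})\ge h_\ell.$$

Since $\gamma_k$ is $2$-Lipschitz and invariant along $\mathbf 1$, we have $|\gamma_k(w)-\gamma_k(w')|\le8\|\pi(w)-\pi(w')\|_\infty$. The claim follows. □

Lemma 4 alone yields only the order $N(N/\varepsilon)^m$ of Proposition 1. The next lemma saves the factor $N$. It mixes a small multiple of the master points into an LP solution and then applies Proposition 3.

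**Lemma 5** *The number $L_\ell$ of line searches performed at level $\ell$ satisfies*

$$L_\ell\le\frac{24\,\Gamma}{q_\ell}\Big(\frac23\Big)^{\ell(m-1)}\Big(\frac{64N}\varepsilon\Big)^m.$$

*The number of iterations at level $\ell$ is at most $3h_\ell L_\ell/(\varepsilon q_\ell)$.*

**Proof** Let $T$ be any finite nonempty set of iterations at level $\ell$, and write $h=h_\ell$. Let $n_k$ count the line searches of block $k$ in these iterations. Put $L=\sum_kn_k$ and $\bar E=\sum_{p\in T}E^p$. From $E^p>\varepsilon$ and (11),

$$\varepsilon|T|\le\bar E\le3hL/q_\ell.\tag{12}$$

This gives the second claim. It remains to bound $L$.

*Step 1: reduced costs.* Take $R_k$ and $\beta:=(\tau,b)$ at the failed stopping test of the last iteration in $T$. Let $V_k=R_k+\mathbb R^{m+1}_+$ and

$$s^*:=\min\Big\{s:\beta+s\mathbf 1\in\sum_k\operatorname{conv}R_k+\mathbb R^{m+1}_+\Big\}.$$

By (9), $s^*\le\varepsilon/2$. A supporting hyperplane at $\beta+s^*\mathbf 1$ gives $\mu\in\Delta$ with

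$$\mu^T\beta+s^*=\sum_k\zeta_k,\qquad\zeta_k:=\min_{r\in R_k}\mu^Tr.\tag{13}$$

Define

$$\varphi_k(x):=\min\{\mu^Tw-\zeta_k:w\in V_k,\ \pi(w)=x\}\ge0.$$

Explicitly, $\varphi_k(x)=\mu^T(0,4x)+\overline t_k((0,4x))-\zeta_k$. Hence $\varphi_k$ is $8$-Lipschitz in the maximum norm.

*Step 2: fractional solutions.* A *fractional solution* consists of probability measures $\nu_k$ on $Q$, with means $\bar x_k$, and a slack vector $\sigma\ge0$ such that

$$\sum_k\bar x_k+\pi(\sigma)=\pi(\beta).$$

Its *cost* is $\sum_k\int\varphi_k\,d\nu_k+\mu^T\sigma$.

Write $\beta+s^*\mathbf 1$ as a sum of convex combinations of columns, one for each block, plus a slack $\sigma^0\ge0$. Projecting the columns by $\pi$ gives a fractional solution $(\nu^0,\sigma^0)$. Its cost is $0$ by (13).

For $p\in T$, put $\sigma^p=\beta-\sum_k\hat w_k^p$. This vector is nonnegative because the master values are nondecreasing. Since $\hat w^p_k+g^p_k\mathbf 1\in V_k$, equation (13) gives

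$$\sum_k\varphi_k(x^p_k)+\mu^T\sigma^p\le E^p-s^*.$$

For $k\in J^p$, let $\nu_k^p$ be uniform on the axis-parallel cube of side $h/32$ centered at $x_k^p$. This cube lies in $Q$. For $k\notin J^p$, let $\nu_k^p$ be the point mass at $x_k^p$. The cubes add at most $h|J^p|/8\le E^p$ to the cost. Thus $(\nu^p,\sigma^p)$ is a fractional solution of cost at most $2E^p-s^*$.

Let $\omega=\varepsilon/(16\bar E)$, so that $\omega|T|\le1/16$ by (12). The mixture

$$(\nu,\sigma):=(1-\omega|T|)(\nu^0,\sigma^0)+\omega\sum_{p\in T}(\nu^p,\sigma^p)$$

is a fractional solution of cost at most

$$\Phi:=\varepsilon/8-\omega|T|s^*.$$

We have $\Phi>0$ because $s^*\le\varepsilon/2$.

*Step 3: volumes.* Let $A_k$ be the union of the $n_k$ cubes of block $k$. They are disjoint by Lemma 4, so $\operatorname{vol}A_k=n_k(h/32)^m$. On $A_k$, the measure $\nu_k$ is at least $\rho:=\omega(32/h)^m$ times Lebesgue measure. By the Cauchy–Schwarz inequality and (12),

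$$\rho\sum_k(\operatorname{vol}A_k)^2\ge\omega\Big(\frac h{32}\Big)^m\frac{L^2}N\ge\frac{\varepsilon q_\ell h^{m-1}L}{48\cdot32^mN}.\tag{14}$$

*Step 4: rounding.* Suppose that the right-hand side of (14) is at least $\Gamma$. Apply Proposition 3 to obtain points $x_k$, and choose $w_k\in V_k$ attaining the minima that define $\varphi_k(x_k)$. Then $\pi(\sum_kw_k+\sigma)=\pi(\beta)$. Hence

$$\sum_kw_k+\sigma=\beta+s\mathbf 1$$

for some $s\in\mathbb R$. Multiply by $\mu^T$ and use (13) together with $\mu^T\sigma\le\Phi$. This gives

$$s=s^*+\sum_k\varphi_k(x_k)+\mu^T\sigma\le s^*+4\Phi=\frac\varepsilon2+(1-4\omega|T|)s^*\le\varepsilon.$$

Columns $r_k\le w_k$ would therefore have passed the stopping test, a contradiction.

We conclude that $L<48\cdot32^m\Gamma N/(\varepsilon q_\ell h^{m-1})$ for every finite $T$. Substituting $h=h_\ell$ proves the lemma. □

Summing over the levels gives the upper bound.

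**Theorem 2** *Let $m\ge2$ and $0<\varepsilon\le1$. Algorithm 2 returns an $\varepsilon$-solution of* (1) *after at most $N(m+2+3m\ln(4N/\varepsilon))$ Lagrangian sub-problems and*

$$1296\,\Gamma\Big(\frac{64N}\varepsilon\Big)^m=O(m^3)\Big(\frac{64N}\varepsilon\Big)^m$$

*line searches. For $m\ge3$, its MIP phase has $O(m^3)\,N^{-1}(64N/\varepsilon)^m$ iterations.*

**Proof** The first count is Lemma 3. The second follows from Lemma 5 and

$$\sum_{\ell\ge0}(\ell+1)(\ell+2)(2/3)^\ell=54.$$

Every iteration that does not stop performs a line search, so the algorithm terminates. By Lemma 5, the number of iterations at level $\ell$ is at most

$$\frac{36\,\Gamma}{Nq_\ell^2}\Big(\frac23\Big)^{\ell(m-2)}\Big(\frac{64N}\varepsilon\Big)^m.$$

For $m\ge3$, the series $\sum_\ell q_\ell^{-2}(2/3)^{\ell(m-2)}$ is bounded by an absolute constant. □

## 6 Conclusions

For fixed $m\ge2$, $N\ge3$ and $\varepsilon\le1/72$, decomposition with Lagrangian sub-problems and Pareto line searches has worst-case complexity $\Theta((N/\varepsilon)^m)$. The LP phase saves a factor of order $N$, and no choice of weights, starting points or search directions saves more.

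Solving the blocks in parallel does not remove the dependence on $N$. With one line search per block and iteration, Theorem 1 forces $\Omega(N^{m-1}/\varepsilon^m)$ iterations. Algorithm 2 attains this order for $m\ge3$.

Several questions remain open. For $m=1$, Theorem 1 gives $\Omega(N/\varepsilon)$, whereas summing Lemma 5 over the levels with $h_\ell\le1$ gives $O((N/\varepsilon)\log^3(2N/\varepsilon))$. Theorem 2 does not bound the work of the master problems or the stopping test, and it does not establish a rate for the unmodified DIOR1. Finally, the lower bounds do not cover other sub-problems, such as the Lagrangian sub-problems restricted to polyhedral cells in the heuristic DIOR2 of Muts et al. (2021). By Theorem 1, any method with a better worst-case order needs access to the blocks beyond (2) and (3).
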